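# Antithetic integral control of unstable stochastic reaction networks: exact robust and structural conditions for detectable unimolecular networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The known ergodicity guarantees for antithetic integral control require a stable open-loop network. We show that this requirement can be dropped once the controller is allowed to inhibit.

Consider a unimolecular network in which every species can be produced and the part hidden from the sensor is stable. Let the controller modulate inflow, catalytic and degradation rates through monotone kinetics of at most linear growth that never switch a catalytic reaction off completely. We prove that the closed loop is ergodic if and only if one constant controller state stabilizes the network with mean output below the set-point and another drives the mean output above it. All moments then converge and the set-point is tracked, however fast or slow the controller is. The robust problem reduces exactly to linear inequalities, which remain sufficient for a class of bimolecular networks.

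For actuation by mass-action production and degradation, convergence is exponential. If the network is also stable for at least one choice of rates, four graph conditions characterize regulation for all rates. When they fail, no causal controller with the same sensor and actuators achieves it with bounded mean effort.

## 1 Introduction

A synthetic controller has to work in a noisy cell whose reaction rates are poorly known. The antithetic integral controller of Briat, Gupta and Khammash [1] holds the mean of a chosen species at a set-point whenever the closed-loop network is ergodic with bounded moments; see also [2]. Ergodicity was proved in [1] for all gains, provided that the controlled unimolecular network has a Hurwitz characteristic matrix, is output controllable and admits the set-point.

Building on the linear Lyapunov functions of [3], Briat and Khammash [4,5,6] developed tests for this Hurwitz condition over a box of rates (the robust problem) and over all positive rates (the structural problem). The structural test of [5] also shows the limit of the approach. A single catalytic feedback loop makes the network unstable for some rates, and the guarantee is then lost. The design question is which networks can be made ergodic by feedback.

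Stabilization requires an inhibitory action. The rein controller of Gupta and Khammash [7] has one, since its sensing species degrades the output. Its stability was studied in [7] on a gene expression network. In [8], local stability for all gains was proved for deterministic models with output degradation, including some unstable ones. The recent global results on antithetic feedback [9,10] are also deterministic. For stochastic networks, linear kinetics is classified in [11] and linear Lyapunov tests are extended in [12].

No positive linear Lyapunov function can settle our question. When the controller species are absent, every such function increases on average along the unstable direction. We are not aware of an earlier general ergodicity theorem for antithetic control of unstable networks.

We obtain three results.

- Theorem 7 gives a necessary and sufficient condition for nominal and robust closed-loop ergodicity of unimolecular networks, stable or not. It assumes producibility, detectability, monotone actuation and the rate bounds (H) below. The sensor may be any number of reactions away from the actuators, and there is no small-gain condition.
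- Theorem 6 gives sufficient linear conditions that also allow bimolecular reactions and state-dependent rates.
- Theorems 8 and 10 treat the mass-action rein controller on unimolecular networks. They give exponential ergodicity and, for networks that are stable for some rates, a graph solution of the structural problem. This two-species controller solves that problem whenever any causal controller with the same sensor and actuators does.

The idea that an adaptive gain rises until it stabilizes the plant is classical [13]. The difficulty here is that the sensor sees the growth late, and only through random events. Our main tool is Lemma 4. It provides a bounded function whose drift, together with the sensor's activity, becomes arbitrarily large whenever a species upstream of the sensor is abundant and inhibition is still weak. This lets a Lyapunov function decrease while the population is still growing.

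**Outline.** Section 2 fixes the model. Sections 3 and 4 treat the robust and structural problems. Section 5 contains examples.

**Notations.** Vector and matrix inequalities are entrywise, $|x|$ is the $\ell^1$ norm, $e_i$ is a basis vector and $\mathbf 1$ is the vector of ones. For an index set $I$, $x_I$ is a subvector and $A_I$ a principal submatrix. The positive constants $c,C$ do not depend on the state and may change from line to line.

We use standard facts on Metzler matrices [14]. Such a matrix $A$ is Hurwitz if and only if $v^TA<0$ for some $v>0$, and then $-A^{-1}=\int_0^\infty e^{tA}dt\ge0$. Moreover, $e^{tA}$ is nondecreasing in $A$.

## 2 Preliminaries on reaction networks

### 2.1 Reaction networks

The network has species $X_1,\dots,X_d$, output $X_\ell$, and finitely many reactions with stoichiometric vectors $\zeta_r\ne0$. Following [5], we sort the *linear* reactions into four kinds.

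| Kind | Stoichiometry | Propensity $\lambda_r$ |
|---|---|---|
| inflow | $\zeta_r\ge0$ | $k_r$ |
| degradation of $X_i$ | $\zeta_r=-e_i$ | $k_rx_i$ |
| catalysis by $X_i$ | $\zeta_r\ge0$ | $k_rx_i$ |
| conversion of $X_i$ | $\zeta_{r,i}=-1$, other entries nonnegative and not all zero | $k_rx_i$ |

In the last three cases, $i=i(r)$ is the *reactant*. The characteristic matrix, which is Metzler, and the offset vector are
$$A=\sum_{r\text{ first order}}k_r\zeta_re_{i(r)}^T,\qquad b=\sum_{r\text{ inflow}}k_r\zeta_r .$$
There may also be *nonlinear* reactions, for instance bimolecular ones. Their propensities are arbitrary, subject to keeping the state nonnegative. Their stoichiometric vectors are the columns of $S_b$. The network is *unimolecular* if there are none.

The *graph* of the network has an edge $i\to j$, $i\ne j$, if some linear reaction with reactant $i$ has $\zeta_{r,j}>0$. Let $\Lambda$ be the set of species whose count no nonlinear reaction decreases. The *observable set* $O$ consists of $\ell$ and of every species with a path to $\ell$ whose vertices after the first lie in $\Lambda$. Its complement is $U$. In a unimolecular network, $O$ is the set of all species with a path to $\ell$, and no edge leads from $U$ to $O$.

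### 2.2 Antithetic integral control with general actuation

The controller consists of the reference, measurement and comparison reactions
$$\emptyset\xrightarrow{\mu}Z_1,\qquad X_\ell\xrightarrow{\theta}X_\ell+Z_2,\qquad Z_1+Z_2\xrightarrow{\eta}\emptyset ,$$
with $\mu,\theta,\eta>0$. The set-point is $\mu^*=\mu/\theta$, and we write $W=z_2-z_1$.

The controller acts by making the rates $k_r\ge0$, and hence $A$ and $b$, functions of the state $(x,z)$. We always assume the following.

**(H)** Inflow and catalytic rates are at most $C(1+z_1)$. Degradation rates are at most $C(1+z_2)$. Conversion rates are bounded. For every $M$, catalytic and conversion rates have a positive lower bound on $\{z_2\le M\}$.

This covers mass-action, Michaelis–Menten and Hill actuation, provided that catalytic reactions keep some basal activity.

### 2.3 Ergodicity

**Definition 1.** The closed-loop network is *regulated* if it is nonexplosive, has a unique stationary distribution $\pi$, and from every initial state:

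- its law converges to $\pi$ in total variation faster than any power of $1/t$;
- all its moments are bounded in time and converge to those of $\pi$;
- $\mathbb E[X_\ell(t)]\to\mu^*$.

Let $L$ be the closed-loop generator, and let $L_X$ be the part coming from the reactions of Section 2.1. We use the following standard criterion.

**Theorem 2 ([15,16]).** *Consider a Markov chain on a countable set, with finitely many transitions out of each state and one state accessible from all others. Let $\Psi\ge1$ have finite sublevel sets and satisfy $L\Psi\le-c\Psi^{1-1/p}+C$ for some $p>1$.*

*Then the chain is nonexplosive and has a unique stationary distribution $\pi$. From every initial state, the total variation distance to $\pi$ is $O(t^{1-p})$, and the expectation of any $f$ with $|f|\le C\Psi^{1-1/p}$ is bounded and converges to $\pi(f)$. If $L\Psi\le-c\Psi+C$, the chain is exponentially ergodic and $\pi(\Psi)<\infty$.*

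## 3 Robust ergodicity of the closed-loop network

### 3.1 Preliminaries

For a function $Y$ of the state, let $\Delta_rY$ be its jump under reaction $r$. Its *upward flux* is $L^\uparrow Y=\sum_r\lambda_r(\Delta_rY)^+$.

**Lemma 3.** *Let $Y$ have bounded jumps. Then*
$$Lf(Y)\le f'(Y)\big[(1-\delta)LY+2\delta L^\uparrow Y\big]$$
*holds for $f(Y)=e^{\gamma Y}$ with $\delta=C\gamma$ when $\gamma>0$ is small. It also holds for $f(Y)=Y^m$, $m\ge2$, with $\delta=C/Y$ when $Y$ is large. The same is true for $L_X$.*

*Proof.* For every jump $t$ of $Y$, Taylor's formula gives $f(Y+t)-f(Y)\le f'(Y)(t+\delta|t|)$. Substitute $|t|=2t^+-t$ and sum over the reactions. ∎

Define
$$q(x)=\sum_{j\in\Lambda}\frac{x_j}{1+x_j}\in[0,d].$$
No nonlinear reaction decreases $q$. For a linear reaction, write $\Delta_rq=g_r-l_r$, where $g_r\ge0$ collects the terms that increase and $l_r\ge0$ comes from the consumed reactant, if any. Put $P=\sum\lambda_rg_r$ and $Q=\sum\lambda_rl_r$, summing over the linear reactions.

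**Lemma 4.** *We have $Q\le C(1+z_2)$. Moreover, with $\alpha=2^{-d}$, for every $M$ there is $c_M>0$ such that*
$$1+x_\ell+P\ge c_M|x_O|^\alpha\qquad\text{whenever }z_2\le M .$$

*Proof.* A reaction consuming $X_i$ has $l_r\le1/(x_i(1+x_i))$, so $\lambda_rl_r\le k_r$. This gives the bound on $Q$.

Let $\Sigma=1+x_\ell+P$ and $z_2\le M$. By (H), each edge $i\to j$ with $j\in\Lambda$ gives
$$P\ge\frac{c\,x_i}{(1+x_j)(2+x_j)},\qquad\text{hence}\qquad1+x_i\le C\Sigma(1+x_j)^2 .$$
Start from $1+x_\ell\le\Sigma$ and move backwards along a path of length $m\le d-1$. This yields $1+x_i\le C\Sigma^{2^{m+1}-1}\le C\Sigma^{2^d}$ for every $i\in O$. ∎

The last lemma is a standard device for stationary estimates; compare [17].

**Lemma 5.** *Let $\pi$ be a stationary distribution of a nonexplosive chain. If $g$ is bounded and the positive or negative part of $Lg$ is $\pi$-integrable, then $\pi(Lg)=0$.*

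*Proof.* Start the chain from $\pi$. Apply Dynkin's formula up to time $1\wedge\tau_N$, where the $\tau_N$ are the exit times of finite sets increasing to the state space. The expected increment of $g$ tends to zero. Monotone convergence applies separately to the two parts of $Lg$. ∎

### 3.2 Bimolecular networks

The next theorem asks for a linear Lyapunov inequality on all species only when the controller inhibits strongly.

**Theorem 6.** *Assume (H). Suppose that there are an integer $n$, a number $c_0>0$ and vectors $v>0$, $w\ge0$, with $w_U=0$, $v^TS_b\le0$ and $w^TS_b\ge0$, such that:*

- **(C1)** *$v^TA+e_\ell^T\le-c_0\mathbf 1^T$ and $v^Tb\le\mu^*-c_0$ whenever $z_1=0$ and $z_2\ge n$;*
- **(C2)** *$w^TA+e_\ell^T\ge0$ and $w^Tb\ge\mu^*+c_0$ whenever $z_2=0$ and $z_1\ge n$;*
- **(C3)** *$(v^TA)_i\le-c_0$ for all $i\in U$, at every state.*

*Then the closed-loop network is regulated for all $\mu,\theta,\eta>0$ with $\mu/\theta=\mu^*$.*

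*Proof.* We construct a bounded corrector, and then three functions that control $Z_1$, $X$ and $Z_2$ in this order.

*Step 1: a bounded corrector.* We find a bounded function $\varphi(x)\ge0$ such that
$$L_X\varphi+x_\ell\ge\mu^*+c_0/4\ \text{ on }\{z_2=0,\ z_1\ge n\},\qquad L_X^\uparrow(-\varphi)\le C(1+z_2)\ \text{ everywhere.}\tag{1}$$

Put $s=w^Tx$ and $\chi=R(1-e^{-s/R})$, and let $z_2=0$, $z_1\ge n$. By (C2), $L_Xs\ge\mu^*+c_0-x_\ell$. Only degradations and conversions of species with $w_i>0$ decrease $s$, so $L_X^\uparrow(-s)\le Cs$. For large $R$, Lemma 3 with $Y=-s$ and $\gamma=1/R$ gives
$$L_X\chi+x_\ell\ge e^{-s/R}\big[(1-C/R)(\mu^*+c_0)-Cs/R\big].$$
The right side is at least $-C_1$, with $C_1$ independent of $R$. As $R\to\infty$, it tends to $\mu^*+c_0$ uniformly for bounded $s$. On the same set, Lemma 4 gives $L_Xq+x_\ell\ge c|x_O|^\alpha-C_2$.

Let $\varphi=(1-\nu)\chi+\nu q$, and choose the constants in this order:

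- $\nu\in(0,1)$ such that $(1-\nu)(\mu^*+c_0/2)-\nu C_2\ge\mu^*+c_0/4$;
- $B$ such that $\nu(cB^\alpha-C_2)-C_1\ge\mu^*+c_0$;
- $R$ such that $L_X\chi+x_\ell\ge\mu^*+c_0/2$ when $|x_O|\le B$, which is possible because $w_U=0$.

The first part of (1) follows by separating the cases $|x_O|\le B$ and $|x_O|>B$.

The function $\varphi$ is nondecreasing and concave in each coordinate, so $x_i(\varphi(x)-\varphi(x-e_i))\le\sup\varphi$. No nonlinear reaction decreases it. The second part of (1) now follows from (H).

*Step 2: the species $Z_1$.* Fix $\varepsilon\in(0,1)$ with $(1-\varepsilon)(\mu^*+c_0/4)>\mu^*$ and $\varepsilon\mu^*<c_0$. Let
$$Y=z_1-(1-\varepsilon)\big(z_2+\theta\varphi(x)\big).$$
Then $L^\uparrow Y\le C(1+z_2)$ and
$$LY=\mu-\varepsilon\eta z_1z_2-(1-\varepsilon)\theta\,(x_\ell+L_X\varphi).$$
By (1), $LY\le-c$ if $z_2=0$ and $z_1\ge n$, while $LY\le Cz_2-\varepsilon\eta z_1z_2$ if $z_2\ge1$. Hence there is $n_1$ such that $LY\le-c(1+z_2)$ for $z_1\ge n_1$.

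Let $\Psi_1=e^{\gamma Y}$ with $\gamma\in(0,1)$ small. Lemma 3 gives $L\Psi_1\le-c\Psi_1$ for $z_1\ge n_1$. For $z_1<n_1$ we have $L\Psi_1\le C(1+z_2)\Psi_1$, and the right side is bounded. Therefore
$$L\Psi_1\le-c\Psi_1+C.\tag{2}$$

*Step 3: the controlled network.* Fix an integer $p\ge2$, and put $m=p+1$ and $V=1+v^Tx$. By (H) and (C3),
$$L_X^\uparrow V\le C(1+z_1)V,\qquad L_XV\le-cV+C(1+z_1)(1+|x_O|).$$
Lemma 3 gives constants $c_2,C_3>0$ such that
$$\frac{L_XV^m}{V^m}\le-c_2+C\,\frac{(1+z_1)(1+|x_O|)}{V}\qquad\text{everywhere},\tag{3}$$
$$\frac{L_XV^m}{V^m}\le-c_2+\frac CV+C_3z_1\qquad\text{if }z_2\ge n.\tag{4}$$
For (4), use (C1) when $z_1=0$ and (3) when $z_1\ge1$. States with bounded $V$ are covered by enlarging the constants.

Choose $\sigma\in(0,\gamma)$ with $\mu(e^\sigma-1)\le c_2/4$. Then choose an integer $M\ge n$ with $\eta M(1-e^{-\sigma/2})\ge C_3+1$. For $0<\beta\le\sigma/(4d)$, to be fixed below, define
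$$\Psi_2=V^m\exp\Big(\sigma z_1+\frac\sigma2(M-z_2)^+-\beta q(x)\mathbf 1_{\{z_2<M\}}\Big).$$
The controller reactions act on $\Psi_2$ as follows.

- The reference reaction contributes at most $c_2/4$ to $L\Psi_2/\Psi_2$.
- A comparison multiplies $\Psi_2$ by at most $e^{-\sigma/2}$.
- A measurement leaves $\Psi_2$ unchanged if $z_2\ge M$, and multiplies it by at most $e^{-\sigma/4}$ if $z_2<M$.

Suppose first that $z_2\ge M$. By (4),
$$L\Psi_2/\Psi_2\le-3c_2/4+C/V-z_1 .$$
This is at most $-c_2/2$ outside a bounded set of pairs $(x,z_1)$. On that set, $\Psi_2$ and $(L\Psi_2)^+$ are bounded.

Suppose now that $z_2<M$ and that $V$ is large. A linear reaction multiplies $V^m$ by a factor $a_r\in[1/2,2]$. It multiplies $e^{-\beta q}$ by at most $1-\beta g_r/2+2\beta l_r$. The relative jump of $\Psi_2$ is therefore at most
$$(a_r-1)-\beta g_r/4+4\beta l_r .$$
For a nonlinear reaction, it is at most the relative jump of $V^m$. Using (3),
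$$\frac{L\Psi_2}{\Psi_2}\le-\frac{3c_2}4+C\frac{(1+z_1)(1+|x_O|)}V-\frac\beta4P+4\beta Q-\theta(1-e^{-\sigma/4})x_\ell .$$
Since $Q$ is bounded on $\{z_2<M\}$, we can fix $\beta$ so that $\beta/4+4\beta Q\le c_2/4$ there and $\beta/4\le\theta(1-e^{-\sigma/4})$. Lemma 4 then gives
$$\frac{L\Psi_2}{\Psi_2}\le-\frac{c_2}2+C\frac{(1+z_1)(1+|x_O|)}V-c|x_O|^\alpha .\tag{5}$$

Because $1+|x_O|\le CV$, the last two terms of (5) have a nonpositive sum when $|x_O|\ge K(1+z_1)^{1/\alpha}$, for a large $K$. Otherwise, the middle term is at most $c_2/4$ once $V\ge K'(1+z_1)^{1+1/\alpha}$, for a large $K'$. Thus $L\Psi_2\le-c_2\Psi_2/4$ whenever $V\ge K'(1+z_1)^{1+1/\alpha}$.

At the remaining states with $z_2<M$, only linear reactions and the reference reaction can increase $\Psi_2$. Hence $\Psi_2$ and $(L\Psi_2)^+$ are at most a polynomial in $z_1$ times $e^{\sigma z_1}$. At these states $\Psi_1\ge ce^{\gamma z_1}$, and $\gamma>\sigma$. Altogether,
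$$L\Psi_2\le-c\Psi_2+C(1+\Psi_1).\tag{6}$$

*Step 4: the species $Z_2$.* Let
$$H=z_2-(1-\varepsilon)z_1+\theta v^Tx,\qquad\Psi_3=(H^+)^p.\tag{7}$$
Then $L^\uparrow H\le C(1+z_1)V$ and
$$LH=\theta(x_\ell+L_XV)-(1-\varepsilon)\mu-\varepsilon\eta z_1z_2 .$$
Consider the region $z_2\ge K''(V+z_1)$, with $K''\ge n$ large. If $z_1=0$, then (C1) and $\varepsilon\mu^*<c_0$ give $LH\le-cV$. If $z_1\ge1$, then $LH\le(C-\varepsilon\eta K'')z_1V$. So $LH\le-c(1+z_1)V$ in this region, with $c$ independent of $K''$. Also $H\ge z_2/2\ge K''/2$. For $K''$ large enough, Lemma 3 gives $L\Psi_3\le-cH^{p-1}$.

Outside this region, $H^+\le C(V+z_1)$, and so
$$L\Psi_3+(H^+)^{p-1}\le C(V+z_1)^{p+1}\le C\Psi_2 .$$
Therefore, at every state,
$$L\Psi_3\le-c(H^+)^{p-1}+C\Psi_2.\tag{8}$$

*Step 5: conclusion.* Let $\Psi=1+\Psi_3+K_2\Psi_2+K_1\Psi_1$, choosing first $K_2$ and then $K_1$ large. By (2), (6) and (8),
$$L\Psi\le-c\Psi^{1-1/p}+C.$$
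Since $z_2\le H^++z_1$, we also have $\Psi\ge c(1+|x|+|z|)^p$.

The state $x=0$, $z=(0,n)$ is accessible from every state:

1. References and comparisons lead to $z_2=0$ and $z_1\ge n$.
2. There $w^Tb>0$, so an inflow can produce a species of $O$. Following a path then produces $X_\ell$.
3. Measurements and comparisons lead to $z=(0,n)$.
4. By (C1), while $x\ne0$ some enabled linear reaction strictly decreases $v^Tx$. Finitely many such reactions lead to $x=0$.

Theorem 2 now applies for every $p$. Finally,
$$\mathbb E[W(t)]=W(0)+\int_0^t\big(\theta\,\mathbb E[X_\ell(s)]-\mu\big)ds$$
is bounded, so the limit of $\mathbb E[X_\ell(t)]$ is $\mu^*$. ∎

### 3.3 Unimolecular networks

We now show that Theorem 6 is exact for unimolecular networks under negative feedback. Let $k_r=\rho_rh_r(z)$, where $\rho$ ranges over a compact box $\mathcal P$ of positive vectors. A single point is allowed. The functions $h_r$ satisfy (H) and are not identically zero. We write $A(\rho;z)$ and $b(\rho;z)$, and make three assumptions.

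- **(M) Monotone actuation.** For inflows and catalytic reactions, $h_r$ is nondecreasing in $z_1$ and nonincreasing in $z_2$. For degradations, the directions are reversed. For conversions, $h_r=1$.
- **(P) Producibility.** Every species is reachable in the graph from a product of an inflow.
- **(D) Detectability.** Catalytic reactions with reactant in $U$ have bounded rates, and $A_U^+(\rho)=\lim_nA_U(\rho;n,0)$ is Hurwitz for all $\rho\in\mathcal P$.

Assumption (D) is void if every species has a path to the output. By (M), $A$ and $b$ are nondecreasing in $z_1$ and nonincreasing in $z_2$. The same holds for the *static response*
$$y(\rho;z)=\int_0^\infty e_\ell^Te^{tA(\rho;z)}b(\rho;z)\,dt\in[0,\infty].$$
This is the limiting mean output from $x=0$ when the controller is frozen at $z$. Let $\hat A(\rho;n)$ be $A(\rho;0,n)$ with its diagonal block on $U$ replaced by $A_U^+(\rho)$.

**Theorem 7.** *For a unimolecular network satisfying (H), (M), (P) and (D), and a set-point $\mu^*>0$, the four statements below are equivalent.*

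**(a)** *For each $\rho\in\mathcal P$, the closed loop has a stationary distribution for some $\mu,\theta,\eta$ with $\mu/\theta=\mu^*$.*

**(b)** *For each $\rho\in\mathcal P$, there is $n$ such that $A(\rho;0,n)$ is Hurwitz and*
$$y(\rho;0,n)<\mu^*<y(\rho;n,0).$$

**(c)** *There are $n$, $v>0$ and $w\ge0$ with $w_U=0$ such that, at every vertex $\rho$ of $\mathcal P$,*
$$v^T\hat A(\rho;n)+e_\ell^T<0,\qquad w^TA(\rho;n,0)+e_\ell^T\ge0,\qquad v^Tb(\rho;0,n)<\mu^*<w^Tb(\rho;n,0).$$

**(d)** *The closed loop is regulated for all $\mu,\theta,\eta$ with $\mu/\theta=\mu^*$ and all $\rho\in\mathcal P$. This remains true when $\rho$ is an arbitrary function of the state with values in $\mathcal P$.*

*Proof.* The inequalities in (c) are affine in $\rho$, so they hold on all of $\mathcal P$. With (M) they give (C1)–(C3). Hence (c) implies (d) by Theorem 6. Clearly (d) implies (a).

**(b) implies (c).** The conditions in (b) persist when $n$ increases. They are also open in $\rho$, since $y$ is lower semicontinuous, and continuous where $A$ is Hurwitz. By compactness, one $n$ serves for all $\rho$. We take it large enough that $h_r(n,0)>0$ for every inflow.

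Each parameter enters only one column of $A$, or only $b$. We can therefore exchange columns independently, as in policy iteration and in the theory of product families [18].

The matrix $\hat A(\rho;n)$ is block triangular and Hurwitz. It has the same static response as $A(\rho;0,n)$. Put
$$v(\rho)^T=-(e_\ell+\epsilon\mathbf 1)^T\hat A(\rho;n)^{-1}>0,$$
with $\epsilon>0$ so small that $v(\rho)^Tb(\rho;0,n)<\mu^*$ on $\mathcal P$. Let $\hat\rho$ maximize $\mathbf 1^Tv(\rho)$, and set $v=v(\hat\rho)$.

Suppose that $(v^T\hat A(\rho;n)+e_\ell^T)_i=-\epsilon+t$ with $t>0$, for some $\rho$ and $i$. Let $\rho'$ agree with $\rho$ on the reactions with reactant $i$, and with $\hat\rho$ elsewhere. Then
$$v(\rho')^T-v^T=-t\,e_i^T\hat A(\rho';n)^{-1}$$
is nonnegative and nonzero, contradicting maximality. This proves the first inequality in (c). Since $v(\rho)$ does not depend on the inflow rates, we also have $v^Tb(\rho;0,n)<\mu^*$ on $\mathcal P$.

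Next, let $w$ maximize $\mathbf 1^Tw$ over the nonempty compact set
$$\{w\in[0,R]^d:\ w_U=0,\ \ w^TA(\rho;n,0)+e_\ell^T\ge0\ \text{ for all }\rho\in\mathcal P\}.$$
Raising $w_i$ can only help the constraints other than the $i$th. So for each $i\in O$, either $w_i=R$ or the $i$th constraint is tight for some $\rho$. In both cases $w_i\ge cw_j$ for every edge $i\to j$, with $c$ independent of $R$.

If some $w_j$ equals $R$, then (P) gives $w^Tb(\rho;n,0)\ge cR$, which exceeds $\mu^*$ for large $R$. Otherwise, combining the tight columns gives a matrix $A$ in the family with $w^TA+e_\ell^T=0$. Then
$$w^T=w^Te^{tA}+\int_0^te_\ell^Te^{sA}ds\ge\int_0^te_\ell^Te^{sA}ds\qquad\text{for all }t.$$
By (b), $w^Tb(\rho;n,0)>\mu^*$ for every choice of inflow rates. This proves (c).

**(a) implies (b).** Fix $\rho$ and drop it from the notation. The chain is nonexplosive, because $f=1+z_1+\log(1+|x|+z_2)$ satisfies $Lf\le Cf$. Let $\pi$ be stationary.

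Let $I$ be the set of species whose degradation rates are bounded. For inflows and for reactions with reactant in $I$, let $k_r^-=\lim_nk_r(0,n)$. These rates define a matrix $A^-$ and a vector $b^-$ indexed by $I$. At every state, the true inflow and catalytic rates are at least $k_r^-$, and the true degradation rates are at most $k_r^-$.

*(i) The matrix $A^-$ is Hurwitz.* Otherwise, some irreducible diagonal block $A_D^-$ has a left Perron vector $u>0$ with a nonnegative eigenvalue. Put $s=u^Tx_D$ and
$$g_R(s)=\int_0^s\log^+\frac R{1+t}\,dt .$$
This function is bounded and nondecreasing, and $g_R''(t)\ge-1/(1+t)$ almost everywhere.

At the rates $k_r^-$, the reactions with reactant in $D$ give $s$ a nonnegative drift and have total propensity at most $Cs$. By Taylor's formula, they contribute at least $-C$ to $Lg_R(s)$, uniformly in $R$. Passing to the true rates can only increase this contribution. No other reaction decreases $s$.

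The support of $\pi$ is closed under transitions. By (P), it contains a state at which an inflow, or a reaction with reactant outside $D$, is enabled and increases $s$. The contribution of that reaction tends to infinity with $R$. Thus $\pi(Lg_R(s))>0$ for large $R$, contradicting Lemma 5.

*(ii) An algebraic consequence of (i).* Take $u>0$ with $u^TA^-<0$, and extend it by a small positive constant outside $I$. All entries of $A(0,n)$ converge, except the diagonal entries outside $I$, which tend to $-\infty$. So $u^TA(0,n)<0$ for large $n$, and $A(0,n)$ is Hurwitz.

By the block inversion formula, $A(0,n)^{-1}$ tends to $(A^-)^{-1}$ padded with zeros. Hence
$$y(0,n)\to y^-:=w^Tb^-,\qquad w^T=-(e_\ell)_I^T(A^-)^{-1}.$$

*(iii) We have $y^-<\mu^*$.* Suppose that $y^-\ge\mu^*$. Then $\ell\in I$, and the support $J$ of $w$ consists of the species with a path to $\ell$ in the graph of $A^-$.

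We first show that $\pi(|x_J|)<\infty$. Lemma 5, applied to $W$ truncated to $[-R,R]$, gives $\theta\pi(x_\ell)\le\mu$ as $R\to\infty$. If $i\ne j$, $A^-_{ji}>0$ and $\pi(x_j)<\infty$, then for integer $R$
$$L\min(x_j,R)\ge cx_i\mathbf 1_{\{x_j<R\}}-Cx_j,$$
and Lemma 5 gives $\pi(x_i)<\infty$. Induction along paths proves the claim.

Let $L^-$ retain the reference and measurement reactions, together with the inflows and the reactions with reactant in $J$ at the rates $k_r^-$. Its total rate is $\pi$-integrable. For $Y=W+\theta w^Tx_I$,
$$L^-Y=\theta(y^--\mu^*)\ge0,\qquad Lg(Y)\ge L^-g(Y)\ \text{ for every nondecreasing }g .$$
Take $g(t)=\log(1+e^t)$ and apply Lemma 5 to $\min(g(Y),R)$. Since $g$ is Lipschitz, dominated convergence gives $\pi(L^-g(Y))\le0$.

However, $g$ is strictly convex and the reference reaction always changes $Y$. So $L^-g(Y)>g'(Y)L^-Y\ge0$ at every state, a contradiction.

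*(iv) We have $y(n,0)>\mu^*$ for some $n$.* Suppose not, and let
$$w(n)^T=\int_0^\infty e_\ell^Te^{tA(n,0)}dt .$$
We have $e^{A(n,0)}\ge e^{A(0,0)}$, and the $(j,i)$ entry of the latter is positive whenever $i$ has a path to $j$. Restricting the integral to $t\ge1$ gives $w_i(n)\ge cw_j(n)$ in that case, with $c$ independent of $n$. By (P) and $w(n)^Tb(n,0)\le\mu^*$, the vectors $w(n)$ are bounded.

Since $e_\ell^Te^{A(0,0)}$ is positive on $O$, the same restriction bounds the nondecreasing matrices $\int_0^\infty e^{tA_O(n,0)}dt$. Let $N$ be their limit, and put $u^T=\mathbf 1^TN>0$. By (M),
$$u^TA_O(z)\le-\mathbf 1^T\qquad\text{for all }z .$$
Catalytic rates with a product in $O$ are therefore bounded. So are the inflows into $O$, because $w_O(n)\ge w_O(0)>0$. Thus $k_r^+=\lim_nk_r(n,0)$ is finite for every reaction that changes $x_O$. The limiting matrix satisfies $NA_O^+=-\mathrm{Id}$.

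By concavity,
$$L\min(u^Tx_O,R)\le\mathbf 1_{\{u^Tx_O\le R\}}\,(C-|x_O|),$$
so Lemma 5 gives $\pi(|x_O|)<\infty$.

Let $L^+$ retain the reference and measurement reactions, together with the reactions that change $x_O$ at the rates $k_r^+$. For $Y=-W-\theta e_\ell^TNx_O$,
$$L^+Y=\theta\big(\mu^*-\lim_ny(n,0)\big)\ge0,\qquad Lg(Y)\ge L^+g(Y)\ \text{ for every nondecreasing }g .$$
The last argument of (iii) again gives a contradiction.

Steps (ii)–(iv) give (b) for all large $n$. ∎

Condition (b) involves only open-loop experiments with constant inputs. It does not compare the speed of the controller with the unstable growth rate. For fixed $n$, condition (c) is a linear program. One auxiliary variable per reaction for each of $v$ and $w$ avoids enumerating the vertices.

## 4 Structural ergodicity under rein control

In this section, the endogenous network is unimolecular, with constant rates $\rho$, matrix $A=A(\rho)$ and offset $b$. For a set $F$ of target species, the *rein controller* adds
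$$Z_1\xrightarrow{\kappa_0}Z_1+X_1,\qquad Z_2+X_f\xrightarrow{\kappa_f}Z_2\quad(f\in F),\tag{9}$$
with positive gains. The controller of [7] corresponds to $F=\{\ell\}$. Assumptions (H) and (M) hold automatically. We assume (P) throughout, counting the first reaction of (9) as an inflow.

### 4.1 Preliminary results

**Theorem 8.** *Suppose that $1\in O$ and that $A_U$ is Hurwitz. For any gains, the closed loop has a stationary distribution if and only if*
$$A_{F^c}\text{ is Hurwitz}\qquad\text{and}\qquad\mu^*>y_F:=-(e_\ell)_{F^c}^TA_{F^c}^{-1}b_{F^c}.$$
*In that case it is regulated and exponentially ergodic, and $\pi(e^{a(|x|+|z|)})<\infty$ for some $a>0$.*

*Proof.* Here $I=F^c$, $A^-=A_{F^c}$ and $y^-=y_F$. Also $y(n,0)\to\infty$, because $1\in O$. The equivalence and regulation follow from Theorem 7 and steps (i)–(iii) of its proof.

For the exponential statements, regard $Z_1$ as an extra vertex $0$, with count $x_0=z_1$ and an edge $0\to1$. Put
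$$F_0=\{0\}\cup(F\cap O),\qquad\omega=\sum_{f\in F_0}x_f,\qquad T=1+|x|+z_1+z_2(z_1+|x_F|).$$
The total propensity is at most $CT$. The vector $v$ of Theorem 7(c) satisfies $v^Tb<\mu^*$, and $(v^TA+e_\ell^T)_i<0$ for $i\notin F\cap O$. For small $\varepsilon$, the function $H$ of (7) therefore satisfies
$$LH\le-c_1T+C_0\omega$$
for some $c_1,C_0>0$.

For each $f\in F_0$, choose a simple path $f=j_0\to\dots\to j_{m_f}=\ell$. For $\beta\le1\le B$, define
$$G=\sum_{f\in F_0}\ \sum_{s=1}^{m_f}\min\big(B^sx_{j_s},\,\beta x_f\big).$$
Split each reaction into the removal of the consumed molecules followed by the addition of the products. Additions never decrease $G$.

Consider the removals and one term of $G$. Removing a molecule of $f$ costs at most $\beta$. By concavity, removing a molecule of $j_s$ costs at most $\beta x_f/x_{j_s}$. Each of these molecules is removed at rate at most $C(1+z_2)$. The total loss rate is thus at most $C\beta T$, with $C$ independent of $B$. Fix $\beta$ so small that this is at most $c_1T/2$, and that $G\le\frac12(\varepsilon z_1+\theta v^Tx)$.

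For the additions, fix $f$ and let $s\ge1$ be the first index with $B^sx_{j_s}<\beta x_f/2$. If $\beta x_f/2\ge B^s+\beta$, the reaction on the edge $j_{s-1}\to j_s$ adds at least $B^s$ to the $s$th term. The resulting gain rate is at least
$$cB^sx_{j_{s-1}}\ge cB\beta x_f/2\ge C_0x_f$$
once $B$ is fixed large enough. If there is no such index, then $x_\ell\ge cx_f$. Summing over $f$, we obtain for some $K\ge2$
$$LG\ge-c_1T/2,\qquad LG+K\theta x_\ell\ge-c_1T/2+C_0\omega-C.\tag{10}$$

Take an integer $M\ge4C_0/c_1$, and let $\Phi=H-G+K(M-W)^+$.

- If $W<M$, then $L(M-W)^+=\mu-\theta x_\ell$. The second bound in (10) gives $L\Phi\le-c_1T/2+C$.
- If $W\ge M$, then $\omega\le T/M$. The first bound gives $L\Phi\le-c_1T/4+K\mu\mathbf 1_{\{W=M\}}$.

The sets $\{W\le M,\ T\le C\}$ are finite, so $L\Phi\le-cT$ outside a finite set. Moreover, $\Phi$ has bounded jumps, $L^\uparrow\Phi\le CT$, and
$$\Phi\ge|W|+\tfrac12(\varepsilon z_1+\theta v^Tx)\ge c(|x|+|z|).$$
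For small $\gamma$, Lemma 3 gives $Le^{\gamma\Phi}\le-ce^{\gamma\Phi}+C$. Theorem 2 concludes the proof. ∎

For a set $I$ of species, call a reaction *amplifying in $I$* if its reactant lies in $I$ and $\sum_{j\in D}\zeta_{r,j}\ge1$. Here $D$ is the strongly connected component of the reactant in the graph induced on $I$. The next lemma is a graph form of the open-loop criterion of [5, Section 4].

**Lemma 9.** *Suppose that $A(\rho)$ is Hurwitz for some $\rho>0$. If no reaction is amplifying in $I$, then $A_I(\rho)$ is Hurwitz for all $\rho>0$. If a reaction is amplifying, with component $D$, then the rates of the reactions with reactant in $D$ can be chosen to make the Perron eigenvalue of $A_D$ arbitrarily large.*

*Proof.* If no reaction is amplifying, each irreducible block $A_D$ has nonpositive column sums. Which of these sums vanish does not depend on $\rho$. They do not all vanish, since $A_D$ is Hurwitz for some $\rho$. Multiplying $\mathbf 1^TA_D$ by the positive right Perron vector shows that the Perron eigenvalue is negative.

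For the second claim, keep the amplifying reaction, with reactant $i$. For every other species of $D$, keep one reaction that produces the next vertex on a shortest path to $i$. Give these reactions rate one, and give the other reactions with reactant in $D$ rate zero.

The species of $D$ now reachable from $i$ form an irreducible block. Its column sums are nonnegative and the $i$th is positive, so its Perron eigenvalue is positive. Make the zero rates slightly positive, then multiply all these rates by a large number. ∎

### 4.2 Main result

By a *causal controller* we mean any rule, possibly randomized, that generates nonnegative signals $z_1(t),z_2(t)$ from the past of $X_\ell$. The signals drive the actuators (9). The rule does not depend on $\rho$, and it need not be a reaction network.

**Theorem 10.** *Consider a unimolecular network that satisfies (P) and whose matrix $A(\rho)$ is Hurwitz for some $\rho>0$. Fix any positive $\mu,\theta,\eta$ and any positive gains in (9). The three statements below are equivalent.*

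**(a)** *With the rein controller, the closed loop is regulated and exponentially ergodic for all $\rho>0$.*

**(b)** *Some causal controller achieves $\sup_t\mathbb E[|X(t)|+|z(t)|]<\infty$ and $\mathbb E[X_\ell(t)]\to\mu^*$, for all $\rho>0$ and all initial states of the network.*

**(c)** *The graph satisfies the following conditions.*

- **(c1)** *There is a path from $1$ to $\ell$.*
- **(c2)** *No reaction is amplifying in $U$.*
- **(c3)** *No reaction is amplifying in $F^c$.*
- **(c4)** *Every path from a product of an endogenous inflow to $\ell$ meets $F$.*

*Paths include their endpoints and may have length zero.*

*Proof.* Assume (c). Lemma 9 shows that $A_U$ and $A_{F^c}$ are Hurwitz for all $\rho$, and (c4) gives $y_F=0$. Theorem 8 yields (a). Statement (a) implies (b), because the rein controller is causal.

Now assume (b). The controller removes no molecule of $F^c$. Counting only the lineages that stay in $F^c$ gives
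$$\mathbb E[X_{F^c}(t)]\ge e^{tA_{F^c}}x_{F^c}(0)+\int_0^te^{sA_{F^c}}b_{F^c}\,ds .$$
If (c3) fails, Lemma 9 provides rates for which this is unbounded when $x(0)=\mathbf 1$. If (c4) fails, a large inflow rate makes $\liminf_t\mathbb E[X_\ell(t)]>\mu^*$.

If (c1) fails, the controller can only remove molecules from $O$. Choose rates with $A$ Hurwitz and with small inflows. Then $\limsup_t\mathbb E[X_\ell(t)]\le-e_\ell^TA^{-1}b<\mu^*$.

Finally, suppose that (c2) fails, with component $D\subset U$, and take $x(0)=\mathbf 1$. The law of $(X_O,z)$ does not depend on the rates of the reactions with reactant in $D$. Hence neither does $K=\sup_t\mathbb E[z_2(t)]<\infty$.

Let $\bar\kappa$ be the largest gain in (9). Conditionally on $z$, the initial molecules of $D$ and their descendants within $D$ form a branching process. Its mean at time $t$ is at least
$$\exp\Big(-\bar\kappa\int_0^tz_2(s)\,ds\Big)\,e^{tA_D}\mathbf 1 .$$
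Jensen's inequality gives $\mathbb E[X_D(t)]\ge e^{-\bar\kappa Kt}e^{tA_D}\mathbf 1$. By Lemma 9, the Perron eigenvalue of $A_D$ can be made larger than $\bar\kappa K$, which contradicts (b). ∎

The conditions in (c) can be checked in linear time. Suppose that all first-order reactions have the form $X_i\to\emptyset$, $X_i\to X_j$ or $X_i\to X_i+X_j$, and count $X_i\to2X_i$ as a catalytic loop. Then (c2) and (c3) say that **every cycle containing a catalytic edge must have a path to the sensor and must contain a target**.

Feedback vertex sets also appear in the deterministic control theory of [19], where their trajectories are prescribed. Here the targets are only degraded, by one species driven by one noisy sensor.

## 5 Examples

### 5.1 Example 1 - A positive feedback loop

The third example of [5] includes the network
$$X_1\xrightarrow{k_2}X_1+X_2,\quad X_2\xrightarrow{k_3}X_2+X_3,\quad X_3\xrightarrow{k_1}X_1,\quad X_1\xrightarrow{\gamma_1}\emptyset,\quad X_2\xrightarrow{\gamma_2}\emptyset .$$
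Its matrix is Hurwitz exactly when $k_2k_3<\gamma_1\gamma_2$, so it fails the open-loop structural test. Conditions (c1)–(c4) hold for every output and every nonempty $F$. With the rein controller, the closed loop is therefore exponentially ergodic and regulated for all rates, gains and set-points.

Theorem 7 covers other inhibitors, with $Z_1$ still producing $X_1$.

- If $Z_2$ only represses the first reaction, to the rate $k_2/(1+z_2)$, the loop is regulated for all parameters.
- If $Z_2$ only degrades $X_1$, at the saturating rate $\kappa z_2/(1+z_2)$, the loop is ergodic exactly when $k_2k_3<(\gamma_1+\kappa)\gamma_2$.

### 5.2 Example 2 - A circadian clock with unsaturated activation

The reduced clock model of [5] has mRNAs $M_A,M_R$, proteins $A,R$ and a complex $C$. The proteins are translated at rates $\beta_A,\beta_R$. The first four species are degraded at rates $\delta_{M_A},\delta_{M_R},\delta_A,\delta_R$. The remaining reactions are $A+R\to C$ and $C\to R$.

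Add the activations $A\to A+M_A$ and $A\to A+M_R$, at rates $\alpha_A$ and $\alpha_R$. Add also a reporter $Y$, translated from $M_A$ at rate $\beta_Y$ and degraded at rate $\delta_Y$. The characteristic matrix is unstable when $\alpha_A\beta_A>\delta_{M_A}\delta_A$.

Let the controller measure $Y$, and let it produce and degrade $M_A$ as in (9). Then $O=\{Y,M_A,A\}$. Take
$$v_{M_A}=v_R=1,\quad v_C=2,\quad v_{M_R}=\frac{2\beta_R}{\delta_{M_R}},\quad v_Y=\frac2{\delta_Y},\quad v_A=1+\frac{\alpha_A+\alpha_Rv_{M_R}}{\delta_A}.$$
Take $w_Y=1/\delta_Y$ and $w_{M_A}=\beta_Y/(\delta_Y\delta_{M_A})$, with all other entries zero. Substitution verifies the hypotheses of Theorem 6 for large $n$. This bimolecular closed loop is therefore regulated for all positive parameters.

### 5.3 Example 3 - Convergence need not be exponential

Consider one species with inflow rate $b>0$, degradation rate $\gamma$, and the reaction $X\to2X$ at rate $\kappa(1+z_1)$, where $0<\kappa<\gamma$. By Theorem 7, the loop is regulated exactly when $\mu^*>b/(\gamma-\kappa)$. Assume this, and let $\tau$ be the return time to the origin, which is then a recurrent state.

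From the origin, consider $n$ references, one inflow and $n^2-1$ replications in a row. Each replication is the next event with probability at least $e^{-C/n}$. The whole sequence therefore has probability at least $e^{-Cn}$.

Each of the resulting $n^2$ molecules independently triggers a measurement before its degradation with probability $\theta/(\theta+\gamma)$. So, with conditional probability tending to one, returning to the origin requires at least $cn^2$ further references and takes time at least $c'n^2$. Hence, for large $n$,
$$\mathbb P(\tau\ge c'n^2)\ge\tfrac12e^{-Cn}.$$
Thus $\tau$ has no exponential moment, which rules out exponential ergodicity [20]. The rate in Theorems 6 and 7 cannot be made exponential in general.

## 6 Conclusion

Antithetic integral control does not need a stable open-loop network. For producible and detectable unimolecular networks with monotone actuation satisfying (H), closed-loop ergodicity is decided by what constant inputs can achieve. For the structural problem of Section 4, the rein controller succeeds whenever any causal controller does.

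Three limitations remain. The bimolecular conditions are only sufficient. The moment bounds are not uniform in the gains, so they do not imply small fluctuations. Dilution of the controller species is not treated.
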